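# The Price of Depth in Nested Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the assortment bandit problem in which a seller repeatedly offers a subset of $n$ products and a customer buys at most one of them. The products are clustered in a known hierarchy of depth $D$, and the customer follows a nested logit model on this hierarchy. Both the product utilities and the scale parameters of the clusters are unknown. Earlier regret bounds for this model cover a single level, or two levels with no constraint on the offered set. We propose Path-feature Elimination (PathElim), which works for every hierarchy and every downward-closed constraint, and prove that its regret over $T$ rounds is $O(\sqrt{nDT\log T})$. We also prove that for $2\le D\le n$, every policy has regret $\Omega(\sqrt{nDT})$ on some hierarchy of depth $D$, even without constraints. Both bounds hold once $T$ exceeds a polynomial in $n$, the largest product weight, and the inverse of the smallest scale. For such horizons, they determine the minimax regret within a factor $O(\sqrt{\log T})$.

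## 1 Introduction

Online retailers and recommender systems decide which products to display without knowing how customers will respond. In the assortment bandit model, the seller offers a set of products in each round and sees which one, if any, is bought. Catalogs are usually hierarchical. A customer may first settle on a department, then a category, then a brand, and products in the same cluster are close substitutes. The nested logit model is the classical description of such behavior (McFadden 1978). In it, the value of a cluster is a monotone function of the values of its members, governed by an unknown scale parameter. The seller must *learn the values of the products together with the functions that aggregate them*, while keeping revenue high.

**Limits of existing guarantees.** The multinomial logit (MNL) model, which has no clusters, is well understood. For two levels, Chen, Shi, Wang, and Zhou (2021) use the fact that only the revenue-ordered subsets of a cluster can be optimal, and they estimate each of these few subsets separately. A capacity constraint destroys this property. So does a deeper hierarchy: an upper cluster then has exponentially many subsets that could be optimal. To our knowledge, **the optimal regret has remained open in both cases**.

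**Obstacles to a sharp bound.** The model has $\Theta(n)$ parameters, so a confidence ellipsoid would give regret of order $n\sqrt T$ even if the model were linear. A union bound over all assortments costs just as much. We avoid this loss by writing every revenue error as a combination of errors on *pairs of root-to-leaf paths*, each of which involves only $O(D)$ parameters. A second obstacle is that choice probabilities can be arbitrarily small, so some parameters cannot be estimated at all. We therefore need a linearization whose error is controlled by distances between choice distributions, and which does not require accurate parameters.

### Related Work

For **MNL bandits** with a cardinality constraint, Agrawal et al. (2019) obtain $\widetilde O(\sqrt{nT})$ regret, and Chen and Wang (2018) prove a matching lower bound. Without constraints, the optimal regret is $\Theta(\sqrt T)$ (Chen, Wang, and Zhou 2018).

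The closest work is that of Chen, Shi, Wang, and Zhou (2021) on **unconstrained two-level nested logit bandits** with $M$ nests of $N$ products each. They prove an upper bound with leading term $\widetilde O(\sqrt{MNT})$ and a lower bound of $\Omega(\sqrt{MT})$. Their policy is efficient and needs no lower bound on the scales, and we do not improve on it in its own setting. Constrained and deeper models have been studied when the **parameters are known** (Gallego and Topaloglu 2014; Li, Rusmevichientong, and Topaloglu 2015). Recent work on nested logit estimation and experiment design (Pham and Mai 2026; Yu, Ma, and Zhao 2026) concerns recovering the model rather than minimizing regret.

Several of our **tools** come from elsewhere. The linear relation between utilities and log choice probabilities is the inversion formula of Berry (1994), in its multi-level form (Verboven 1996). Elimination with an optimal design (Kiefer and Wolfowitz 1960) is standard for linear bandits (Lattimore, Szepesvári, and Weisz 2020). Combining it, or a similar fixed design, with a warm-up is familiar from generalized linear bandits (Li, Lu, and Zhou 2017; Mason, Jun, and Jain 2022). Our bound on the number of probes is an eluder-type argument (Russo and Van Roy 2013). Our lower bound embeds a product-structured linear bandit like that of Dani, Hayes, and Kakade (2008).

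### Our Contributions

- We give **an algorithm for nested logit bandits of any depth under any downward-closed constraint** (Section 3). This covers cardinality limits on the assortment or on each cluster, as well as matroid and knapsack constraints.
- We prove a **regret bound of $O(\sqrt{nDT\log T})$** for polynomially long horizons (Theorem 1). It assumes no revenue gap and no lower bound on product weights or purchase probabilities.
- We prove a **lower bound of $\Omega(\sqrt{nDT})$** without constraints (Theorem 2). Up to $\sqrt{\log T}$, the worst-case regret thus grows from $\sqrt{nT}$ for shallow hierarchies to $n\sqrt T$ for the deepest ones.

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. Logarithms are natural unless a base is shown. For distributions $P,Q$ on a finite set, $\mathrm{KL}(P\|Q)$ is the Kullback–Leibler divergence, and the Hellinger distance is given by $H(P,Q)^2=\sum_j(\sqrt{P(j)}-\sqrt{Q(j)})^2$.

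### Assortment Bandit Setting

There are $n$ **products**, and product $j$ has a known **revenue** $r_j\in[0,1]$. The option of not buying is denoted by $0$ and has $r_0=0$. In round $t\in[T]$, the seller offers an **assortment** $S_t$ from a known nonempty family $\mathcal S\subseteq 2^{[n]}$ and observes the customer's choice $j_t\in S_t\cup\{0\}$.

**Assumption 1** (Downward closure). Every subset of a set in $\mathcal S$ is in $\mathcal S$.

### Nested Choice Probabilities

The **hierarchy** is a known rooted tree with leaves $0,1,\dots,n$, where $0$ is a child of the root $o$. Every internal node has at least two children, so the number of nodes is $d\le 2n+1$. We write $(a,c)$ for the edge from a parent $a$ to its child $c$, and $\mathrm{path}(b)$ for the set of edges from $o$ to $b$. The **depth** is $D=\max_b|\mathrm{path}(b)|$. A node counts as being below itself.

A parameter $\theta\in\mathbb R^d$ assigns a **utility** $u_j$ to each leaf and a **scale** $\mu_a$ to each internal node, with $u_0=0$ and $\mu_o=1$. Given $S$, delete the nodes that have no leaf of $S\cup\{0\}$ below them. All sums over nodes and edges refer to the remaining tree. Define

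$$U_j=u_j,\qquad U_a=\mu_a\log\sum_{c\text{ child of }a}e^{U_c/\mu_a},\qquad P(c\mid a)=e^{(U_c-U_a)/\mu_a}.$$

The customer walks down from $o$ with these transition probabilities and chooses the leaf reached. We denote the law of this leaf by $P_{\theta,S}$. For a node $b$, $P(b)$ is the probability of visiting $b$, and $P(b\mid a)=P(b)/P(a)$ when $b$ is below $a$.

**Assumption 2** (Monotone scales). We have $\mu_c\le\mu_a$ whenever the internal node $c$ is a child of $a$.

**Assumption 3** (Boundedness). For some $\kappa\ge2$, all products satisfy $e^{u_j}\le\kappa$ and all scales satisfy $\mu_a\ge1/\kappa$.

Assumption 2 is the usual condition for consistency with random utility maximization. Assumption 3 *allows the weights $e^{u_j}$ to be arbitrarily small*. The case $D=1$ is the MNL model. The case $D=2$ is the standard nested logit model, whose dissimilarity parameters are the scales.

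### Regret Formulation

Let $\theta^*$ be the unknown parameter and let $R(S)=\sum_j r_jP_{\theta^*,S}(j)$. The **expected regret** of a policy is

$$\mathcal R(T)=T\max_{S\in\mathcal S}R(S)-\mathbb E\sum_{t=1}^TR(S_t).$$

## 3 Proposed PathElim Algorithm

PathElim runs in phases of doubling length and keeps a family $\mathcal A$ of active assortments. Each phase fits a rough model, called the pilot, and then corrects it with one linear regression. We use the quantities

$$L=4\log T,\qquad A=\lceil100\,n\kappa L\rceil,\qquad \tau=T^{-1/4}.$$

Let $\Theta$ be the compact set of parameters that satisfy Assumptions 2 and 3 and have all $u_j\ge-L$. Write $H_S(\theta,\theta')=H(P_{\theta,S},P_{\theta',S})$.

**Fitting the pilot.** The algorithm maintains a confidence set $\mathcal C\subseteq\Theta$. The operation $\mathrm{Probe}(S,N)$ offers $S$ for $N$ rounds and computes the empirical law $\widehat P$ of the choices. It then removes from $\mathcal C$ every $\theta$ with $H(P_{\theta,S},\widehat P)>\sqrt{A/N}$.

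**Path features.** Fix a parameter $\tilde\theta$ with scales $\tilde\mu_a$, fix an assortment $S$, and let $Q=P_{\tilde\theta,S}$. With $e_b$ denoting the coordinate vector of node $b$, define

$$x_j=e_j-\!\!\sum_{(a,c)\in\mathrm{path}(j)}\!\!\log Q(c\mid a)\,e_a,\qquad \bar x_b=\sum_{j\text{ below }b}Q(j\mid b)\,x_j,$$

$$\psi_j=\sum_{(a,c)\in\mathrm{path}(j)}\frac{\bar x_c-\bar x_a}{\tilde\mu_a},\qquad J_j=Q(j)\psi_j,\qquad M_S=\sum_j\frac{J_jJ_j^\top}{Q(j)+\tau}.$$

The vectors $J_j$ are the regressors, and they may be dense. In contrast, $x_j$ is supported on the at most $D+1$ nodes of one path, whatever $S$ is. We add a subscript $S$ to $Q$ and $J_j$ when the assortment varies.

**Algorithm 1: PathElim**

1. Set $\mathcal C=\Theta$ and $\mathcal A=\mathcal S$.
2. Run $\mathrm{Probe}(S,\lfloor\sqrt T/n^2\rfloor)$ for each nonempty $S\in\mathcal S$ with $|S|\le2$.
3. For $m=\lceil\sqrt T\rceil,\ 2\lceil\sqrt T\rceil,\ 4\lceil\sqrt T\rceil,\dots$:
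   - **(a)** Repeat $A^5$ times: pick $S\in\mathcal A$ maximizing $\max_{\theta,\theta'\in\mathcal C}H_S(\theta,\theta')$ and run $\mathrm{Probe}(S,\lfloor m/A^5\rfloor)$.
   - **(b)** Pick any pilot $\tilde\theta\in\mathcal C$ and compute its path features.
   - **(c)** Find a distribution $\pi$ on $\mathcal A$, supported on at most $d^2$ sets, that maximizes $\log\det(A^{-2}I+m\sum_S\pi_SM_S)$.
   - **(d)** Offer each $S$ for $\lceil m\pi_S\rceil$ rounds. With $t$ ranging over these rounds, set
   $$\Lambda=A^{-2}I+\sum_tM_{S_t},\qquad \hat\beta=\Lambda^{-1}\sum_t\sum_jJ_{S_t,j}\,\frac{\mathbf 1\{j_t=j\}-Q_{S_t}(j)}{Q_{S_t}(j)+\tau}.$$
   - **(e)** Set $\widehat R(S)=\sum_jr_j\big(Q_S(j)+\langle\hat\beta,J_{S,j}\rangle\big)$ and $\eta_m=200\sqrt{nDL/m}$. Remove from $\mathcal A$ every $S$ with $\widehat R(S)<\max_{S'\in\mathcal A}\widehat R(S')-2\eta_m$.

The algorithm stops after $T$ rounds. If $\mathcal C$ ever becomes empty, it offers nothing from then on. A maximizer with the support required in step (c) exists by Carathéodory's theorem.

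## 4 Regret Analysis

We write $X\preceq Y$ if $X\le A^CY$ for an absolute constant $C$. Factors of this size affect only lower-order terms under the following condition.

**Condition 1.** We have $T\ge(n\kappa)^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

The exponents hidden in $\preceq$ do not depend on $c_0$. We fix $c_0$ last, so that each quantity shown below to be $\preceq T^{-1/8}$ is at most $10^{-3}$. Assumptions 1–3 and Condition 1 are in force throughout, and all proofs are in the Appendix.

When we compare two parameters $\theta$ and $\tilde\theta$ on an assortment $S$, we write $P=P_{\theta,S}$, $Q=P_{\tilde\theta,S}$, and $\beta=\theta-\tilde\theta$. The features are always those of $\tilde\theta$, while $u,\mu,U$ belong to $\theta$.

**Lemma 1** (Path identity). *Let $g_b=\sum_{(a,c)\in\mathrm{path}(b)}\mu_a\log\frac{P(c\mid a)}{Q(c\mid a)}$. Then $\langle\beta,x_j\rangle-g_j$ is the same for all leaves $j$. Moreover, for every node $b$,*

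$$\sum_{j\text{ below }b}Q(j\mid b)\,g_j=g_b-\Gamma_b,\qquad\text{where}\quad 0\le Q(b)\Gamma_b\le\mathrm{KL}(Q\|P).$$

The identity is exact even when the two parameters are far apart. We first use it to show that the probes in step (a) pin down all active assortments.

**Lemma 2** (Bound on the number of probes). *Let $\tilde\theta\in\Theta$ and $\alpha\ge1/T$, and let $S_1,\dots,S_{A^5}$ be any assortments. There is an index $t$ such that every $\theta\in\Theta$ with $H_{S_i}(\theta,\tilde\theta)\le\alpha$ for all $i<t$ satisfies $H_{S_t}(\theta,\tilde\theta)\preceq\alpha$.*

The *difficulty* is that a product that is almost never bought gives only one-sided information. Lemma 2 loses a polynomial factor in $n$, so the pilot alone is not accurate enough. The next lemma shows that the pilot's error is nearly linear in $\beta$.

**Lemma 3** (Bound on the linearization error). *Let $\theta,\tilde\theta\in\Theta$ and $S\in\mathcal S$. Put $H=H_S(\theta,\tilde\theta)$ and $H_0=\max\{H_{S'}(\theta,\tilde\theta):S'\in\mathcal S,\ |S'|\le2\}$. Then*

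$$\sum_j\big|P(j)-Q(j)-\langle\beta,J_j\rangle\big|\preceq H(H+H_0).$$

We next pass from accuracy on the sparse vectors $x_j-x_l$ to accuracy of revenues. This step removes the union bound over assortments.

**Lemma 4** (From pairs of paths to assortments). *Fix $\tilde\theta\in\Theta$, an assortment $S$, and a positive definite matrix $\Lambda$ with $\mathrm{tr}(\Lambda^{-1}M_S)\le w^2$. Suppose that $|\langle\delta,x_j-x_l\rangle|\le\omega\|x_j-x_l\|_{\Lambda^{-1}}$ for all $j,l\in S\cup\{0\}$. Then*

$$\Big|\sum_jr_j\langle\delta,J_j\rangle\Big|\le4\,\omega w\sqrt{\min(D,L)}.$$

The design gives $w^2=d/m$, and sparsity gives $\omega^2=O(D+L)$. Since $(D+L)\min(D,L)\le2DL$, we pay for the depth only once.

**Lemma 5** (Bound on the error of a single phase). *If $\theta^*\in\Theta$, then with probability at least $1-1/T$, every completed phase has $|\widehat R(S)-R(S)|\le\eta_m$ for all active $S$.*

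**Theorem 1** (Regret upper bound). *Under Assumptions 1–3 and Condition 1, for every hierarchy of depth $D$, PathElim satisfies*

$$\mathcal R(T)=O\big(\sqrt{nDT\log T}\big),$$

*with an absolute implied constant.*

**Theorem 2** (Regret lower bound). *Let $2\le D\le n$, $\mathcal S=2^{[n]}$, and $T\ge(2n)^{c_0}$. There are a hierarchy of depth $D$ and revenues with the following property. For every policy, some $\theta^*$ satisfying Assumptions 2 and 3 with $\kappa=2$ gives*

$$\mathcal R(T)\ge10^{-4}\sqrt{nDT}.$$

**Dependence on $D$.** A change in a cluster's scale can be offset by a change in one product's utility, so that the product's share within the cluster barely moves. The change is then visible mainly through the value of the cluster. Along a chain of nested clusters these hidden changes add up, and the seller essentially sees only their sum. Theorem 2 uses about $n/D$ such chains, each acting as a linear bandit of dimension $D-1$.

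**Dependence on $\mathcal S$ and $\kappa$.** The bound in Theorem 1 does not depend on the constraint. Every hierarchy contains the MNL model as the case in which all scales equal one. Hence, for *every* hierarchy of bounded depth and every cardinality limit $1\le K\le n/4$, Theorem 1 matches the lower bound of Chen and Wang (2018) within $O(\sqrt{\log T})$.

The value of $\kappa$ need not be known. Run PathElim with $T^{1/c_0}/n$ in its place, and play arbitrarily if this number is below $2$. Either Theorem 1 applies or $T\le(n\kappa)^{c_0}$. The regret is therefore $O(\sqrt{nDT\log T})+(n\kappa)^{c_0}$ for all $T$.

## 5 Conclusion

For polynomially long horizons, the minimax regret of nested logit bandits over hierarchies of depth $D\ge2$ is $\sqrt{nDT}$, up to a factor $O(\sqrt{\log T})$. Downward-closed constraints do not increase this rate. The result is statistical: PathElim enumerates assortments and optimizes over a nonconvex set, so we do not claim that it runs in polynomial time. The exponent $c_0$ is large, and we have not tried to reduce it. Efficient algorithms, short horizons, and scales that vanish quickly with $T$ remain open.

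## Appendix: Proofs

### Basic Properties of the Model

**Utility bounds.** For a leaf $j$ below an internal node $a$, we have $U_a-u_j=\sum\mu_b\log(1/P(b'\mid b))$, summed over the edges $(b,b')$ from $a$ to $j$. By Assumptions 2 and 3, this lies between $\kappa^{-1}\log(1/P(j\mid a))$ and $\mu_a\log(1/P(j\mid a))$. In particular $u_j\le U_a$, and for every child $c$ of $a$,

$$P(j\mid a)\le e^{(u_j-U_a)/\mu_a},\qquad e^{U_c/\mu_a}\le\sum_{j\text{ below }c}e^{u_j/\mu_a}.\tag{1}$$

The second inequality follows by summing the first over the leaves below $c$. It gives $1\le e^{U_o}\le1+n\kappa$, so $P(0)\ge1/A$. For parameters in $\Theta$, we also get $\log(1/P(b))\le2\kappa L$ for all nodes. Consequently $\|x_j-x_0\|_2\le A$ and $|g_j|\le4\kappa L$. We also have $\|\beta\|_2\le A$.

**Summation by parts.** For any numbers $y_b$ and any edge $(a,c)$,

$$\sum_{(b,b')\in\mathrm{path}(c)}\frac{y_{b'}-y_b}{\mu_b}=\frac{y_c}{\mu_a}-\sum_{b}\lambda_by_b.\tag{2}$$

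The last sum runs over the nodes from $o$ to $a$, with $\lambda_o=1$ and $\lambda_b=1/\mu_b-1/\mu_{\mathrm{parent}(b)}$. These weights are nonnegative and sum to $1/\mu_a\le\kappa$.

With $y=U$ and $c$ a leaf, the left side of (2) is $\log P(c)$. Removing products can only decrease each $U_b$. Hence *removing products never decreases the probability of a remaining leaf*. We call this property regularity.

**Hellinger bounds.** If $p,q\in[e^{-A},1]$, the inequality $1-e^{-y}\ge y/(1+y)$ gives

$$\sqrt{\max(p,q)}\,|\log(p/q)|\le(2+A)|\sqrt p-\sqrt q|.$$

With $H=H(P,Q)$, the triangle inequality gives $|\sqrt{P(b)}-\sqrt{Q(b)}|\le H$ for every node. For an edge $(a,c)$, put

$$\zeta_c=\log\frac{P(c\mid a)}{Q(c\mid a)}=\log\frac{P(c)}{Q(c)}-\log\frac{P(a)}{Q(a)}.$$

For parameters in $\Theta$, it follows that

$$\sqrt{Q(c)}\,|\zeta_c|\preceq H,\qquad \mathrm{KL}(Q\|P)\le\sum_j(P(j)-Q(j))\log\frac{P(j)}{Q(j)}\preceq H^2.\tag{3}$$

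### Proof of Lemma 1

Summing $\mu_a\log P(c\mid a)=U_c-U_a$ along $\mathrm{path}(j)$ gives

$$\langle\theta,x_j\rangle=u_j-\sum_{(a,c)\in\mathrm{path}(j)}\mu_a\log Q(c\mid a)=U_o+g_j.$$

The same computation for $\tilde\theta$ shows that $\langle\tilde\theta,x_j\rangle$ does not depend on $j$. This proves the first claim.

Averaging $g_j-g_b$ under $Q(\cdot\mid b)$ gives $-\Gamma_b$, where

$$\Gamma_b=\sum_{a\text{ internal, below }b}\mu_a\,Q(a\mid b)\,\mathrm{KL}(Q_a\|P_a)$$

and $Q_a,P_a$ are the laws of the child chosen at $a$. The bounds on $\Gamma_b$ follow from $0<\mu_a\le1$ and the chain rule $\mathrm{KL}(Q\|P)=\sum_aQ(a)\mathrm{KL}(Q_a\|P_a)$. ∎

### Proof of Lemma 2

Let $\rho=A^{14}\alpha^2$. If $\rho>A^{-3}$, the claim is immediate because $H\le\sqrt2$, so assume otherwise. Write $P_i,Q_i$ for the laws on $S_i$.

Call a leaf $j$ *visible* in $S_i$ if $Q_i(j)\ge\rho$. The leaf $0$ is always visible. Call $(a,c)$ a *frontier edge* of $S_i$ if $Q_i(c)<A^3\rho\le Q_i(a)$. Every offered leaf that is not visible lies below the lower end of a frontier edge.

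**Step 1: choosing $t$.** Give $S_i$ all labels $(c,j,l,\lfloor\log_2Q_i(a)\rfloor)$ in which $(a,c)$ is a frontier edge, $j$ is an offered leaf below $c$, and $l$ maximizes $Q_i$ among the leaves below $a$. Since $Q_i(a)\ge T^{-2}$, there are at most $A^4$ possible labels.

Let $z_{i,j}=\sqrt{Q_i(j)}\,(x_j-x_0)$, computed on $S_i$, if $j$ is visible there, and let $z_{i,j}=0$ otherwise. Put

$$\Sigma_{t,j}=(\alpha/A)^2I+\sum_{i<t}z_{i,j}z_{i,j}^\top.$$

Whenever $\|z_{t,j}\|_{\Sigma_{t,j}^{-1}}>1$, the determinant of this matrix more than doubles at the next index. For each $j$, this happens at most $d\log_2(1+A^9T^2)\le A^2$ times.

Because $A^4+A^3<A^5$, there is an index $t$ at which no label is new and $\|z_{t,j}\|_{\Sigma_{t,j}^{-1}}\le1$ for all $j$. Fix this $t$ and a parameter $\theta$ as in the statement. Put $f_b=g_b-g_0$, so that $f_j=\langle\beta,x_j-x_0\rangle$ by Lemma 1 and $|f_j|\le A$.

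**Step 2: visible leaves.** If $i<t$ and $Q_i(b)\ge\rho$, then $|\sqrt{P_i(b)/Q_i(b)}-1|\le\alpha/\sqrt{Q_i(b)}\le A^{-7}$. Hence

$$P_i(b)\ge Q_i(b)/2,\qquad \Big|\log\frac{P_i(b)}{Q_i(b)}\Big|\le\frac{4\alpha}{\sqrt{Q_i(b)}}.\tag{4}$$

Applying (4) along the paths to $j$ and to $0$ gives $|\langle\beta,z_{i,j}\rangle|\le(8D+4\sqrt A)\alpha\le A\alpha$. Therefore $\|\beta\|_{\Sigma_{t,j}}\le A^4\alpha$.

From now on, $P,Q,U,f$ without an index refer to $S_t$. By Cauchy–Schwarz, every leaf that is visible in $S_t$ satisfies

$$|f_j|\le A^4\alpha/\sqrt{Q(j)}\le A^{-3}.\tag{5}$$

**Step 3: frontier edges.** Let $(a,c)$ be a frontier edge of $S_t$, and let $l$ maximize $Q$ among the leaves below $a$. The leaf $l$ is visible. We show that $P(c)\preceq\rho$.

For each offered leaf $j$ below $c$, the corresponding label also belongs to some $S_i$ with $i<t$. On that assortment,

$$P_i(c)\le\big(\sqrt{A^3\rho}+\alpha\big)^2\le2A^3\rho,\qquad P_i(l)\ge\frac{Q_i(a)}{2A}\ge\frac{Q(a)}{4A},$$

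where the second bound uses (4). Applying (1) and the inequality $u_j\le U_c$ on $S_i$, we obtain

$$e^{(u_j-u_l)/\mu_a}\le\frac{P_i(c\mid a)}{P_i(l\mid a)}\le\frac{8A^4\rho}{Q(a)}.$$

The left side does not depend on the assortment. Summing over $j$ and applying (1) on $S_t$ yields

$$Q(a)\,e^{(U_c-u_l)/\mu_a}\le8A^5\rho.\tag{6}$$

Every node $b$ from $o$ to $a$ has $Q(b)\ge A^3\rho$, and the leaves that are not visible have total $Q$-mass at most $A\rho$. Lemma 1 and (5) thus give

$$f_b\ge\sum_jQ(j\mid b)f_j\ge-A^{-3}-A^{-1}\ge-2/A.$$

Using (2) with $y=f$, we get $\log(P(c)/Q(c))\le f_c/\mu_a+1$. Since $f_c-f_a=\mu_a\zeta_c$, this says that

$$P(c)\le e\,Q(a)\,P(c\mid a)\,e^{f_a/\mu_a}.$$

Dropping the nonnegative terms $-\mu_b\log Q(b'\mid b)$ from $f_l-f_a$ gives $f_l-f_a\ge u_l-U_a$. By (5), $f_a\le A^{-3}+U_a-u_l$. Hence

$$P(c)\le e^2\,Q(a)\,e^{(U_c-u_l)/\mu_a}\preceq\rho,$$

where the last step is (6).

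**Step 4: conclusion.** Let $H=H(P,Q)$. By the chain rule and the inequality $\mathrm{KL}\ge H^2$,

$$\sum_j(P(j)-Q(j))f_j=\sum_a\mu_a\big[P(a)\mathrm{KL}(P_a\|Q_a)+Q(a)\mathrm{KL}(Q_a\|P_a)\big]\ge\frac{H^2}{\kappa}.$$

We have $|P(j)-Q(j)|\le2\sqrt{Q(j)}H+H^2$. By (5), the visible leaves contribute at most $2A^5\alpha H+A^{-2}H^2$ to the left side. By Step 3, the other leaves contribute $\preceq\rho$. Since $A^{-2}\le1/(2\kappa)$, we conclude that $H^2\preceq\alpha H+\alpha^2$, and so $H\preceq\alpha$. ∎

### Proof of Lemma 3

The terms $P(j)-Q(j)-Q(j)\log(P(j)/Q(j))$ are nonnegative and sum to $\mathrm{KL}(Q\|P)\preceq H^2$. It therefore suffices to compare $\langle\beta,\psi_j\rangle$ with $\log(P(j)/Q(j))$.

Lemma 1 gives $\langle\beta,\bar x_c-\bar x_a\rangle=\mu_a\zeta_c-\Gamma_c+\Gamma_a$ on every edge. Since $\beta_a=\mu_a-\tilde\mu_a$,

$$\langle\beta,\psi_j\rangle-\log\frac{P(j)}{Q(j)}=\sum_{(a,c)\in\mathrm{path}(j)}\frac{\beta_a\zeta_c-\Gamma_c+\Gamma_a}{\tilde\mu_a}.$$

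Take absolute values, multiply by $Q(j)$, and sum over $j$. The $\Gamma$ terms contribute $\preceq H^2$ by Lemma 1 and (3). It remains to show, for each internal node $a$, that

$$|\beta_a|\sum_{c\text{ child of }a}Q(c)|\zeta_c|\preceq H(H+H_0).\tag{7}$$

Let $c^*$ be a child of $a$ with the largest $Q$-probability, and put $\nu_a=Q(a)-Q(c^*)$. For $c\ne c^*$, (3) gives $Q(c)|\zeta_c|\preceq\sqrt{\nu_a}H$. The term for $c^*$ is then controlled by the identity $\sum_cQ(c)\zeta_c=-Q(a)\mathrm{KL}(Q_a\|P_a)$. Hence

$$\sum_cQ(c)|\zeta_c|\preceq\sqrt{\nu_a}H+H^2.$$

As $|\beta_a|\le1$, inequality (7) follows once we show that $|\beta_a|\sqrt{\nu_a}\preceq H_0$.

This is trivial if $a=o$ or $\nu_a=0$. Otherwise there are products $j,l\in S$, below different children of $a$, with $Q(j),Q(l)\ge\nu_a/A^2$. Name them so that $j$ is the less likely of the two when $\{j,l\}$ is offered under $\tilde\theta$. Both $\{j,l\}$ and $\{j\}$ are feasible. By regularity, $j$ has probability at least $\nu_a/A^2$ in both under $\tilde\theta$. On each of these two assortments, Lemma 1 and (3) give

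$$|\langle\beta,x_j-x_0\rangle|=|g_j-g_0|\preceq H_0/\sqrt{\nu_a}.$$

The two vectors $x_j-x_0$ differ only in the coordinates $o$ and $a$, since every other internal node on the path has a single remaining child. The difference in coordinate $a$ is $\log(1/Q_{\{j,l\}}(j\mid a))\ge\log2$. Since $\beta_o=0$, subtracting gives $|\beta_a|\preceq H_0/\sqrt{\nu_a}$. ∎

### Proof of Lemma 4

Write $\|\cdot\|=\|\cdot\|_{\Lambda^{-1}}$, and let a bar denote conditional averaging under $Q$. For each edge $(a,c)$, put $\Delta_c=(\bar x_c-\bar x_a)/\tilde\mu_a$. Since $\sum_cQ(c\mid a)\Delta_c=0$, we have $\Delta_c=\bar\psi_c-\bar\psi_a$ and

$$\sum_jr_j\langle\delta,J_j\rangle=\sum_{(a,c)}Q(c)(\bar r_c-\bar r_a)\langle\delta,\Delta_c\rangle.\tag{8}$$

Split $\psi_j=\psi_j^++\psi_j^-$, where $\psi_j^+=\psi_j\mathbf 1\{Q(j)\ge\tau\}$, and let $\Delta_c^\pm=\bar\psi_c^\pm-\bar\psi_a^\pm$. These are martingale increments along the customer's walk. Their orthogonality and the trace assumption give

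$$\sum_cQ(c)\|\Delta_c^+\|^2\le\sum_jQ(j)\|\psi_j^+\|^2\le2w^2.\tag{9}$$

The trace assumption also gives $Q(j)\|\psi_j^-\|\le w\sqrt{2\tau}$, so

$$\sum_cQ(c)\|\Delta_c^-\|\preceq w\sqrt\tau.\tag{10}$$

For a leaf $j$ below $a$, let $X^\pm_{a,j}=\sum(\tilde\mu_b/\tilde\mu_a)\Delta^\pm_{b'}$, summed over the edges $(b,b')$ from $a$ to $j$. By Assumption 2, all the coefficients lie in $[0,1]$. We have $(x_j-\bar x_a)/\tilde\mu_a=X_{a,j}^++X_{a,j}^-$.

Since $\bar x_c-\bar x_a=\sum_{c'\ne c}Q(c'\mid a)(\bar x_c-\bar x_{c'})$, the hypothesis on $\delta$ gives $|\langle\delta,\Delta_c\rangle|\le\omega(h_c^++h_c^-)$, where

$$h_c^\pm=\sum_{c'\ne c}Q(c'\mid a)\,\mathbb E\,\|X_{a,j}^\pm-X_{a,l}^\pm\|.$$

Here $c'$ ranges over the children of $a$, $j\sim Q(\cdot\mid c)$, and $l\sim Q(\cdot\mid c')$. Now $|\bar r_c-\bar r_a|\le1$, and $\sum_{(a,c)}Q(c)(\bar r_c-\bar r_a)^2=\mathrm{Var}_Q(r)\le1$. By Cauchy–Schwarz, the absolute value of (8) is at most

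$$\omega\Big(\sum_cQ(c)(h_c^+)^2\Big)^{1/2}+\omega\sum_cQ(c)h_c^-.\tag{11}$$

For the second sum, the triangle inequality gives $Q(c)h_c^-\le2\sum_{b'}Q(b')\|\Delta_{b'}^-\|$. By (10) and Condition 1, $\sum_cQ(c)h_c^-\le w$.

For the first sum, orthogonality gives

$$V_c:=\mathbb E_{j\sim Q(\cdot\mid c)}\|X^+_{a,j}\|^2\le\sum_{b'\text{ below }c}Q(b'\mid c)\|\Delta_{b'}^+\|^2.$$

By Jensen's inequality, $(h_c^+)^2\le2\sum_{c'\ne c}Q(c'\mid a)(V_c+V_{c'})$. The weight $Q(c)Q(c'\mid a)$ is symmetric in $c$ and $c'$, so

$$\sum_cQ(c)(h_c^+)^2\le4\sum_{(a,c)}Q(c)\big(1-Q(c\mid a)\big)V_c\le4\sum_{b'}Q(b')\|\Delta_{b'}^+\|^2\!\!\sum_{(a,c)\in\mathrm{path}(b')}\!\!\big(1-Q(c\mid a)\big).$$

The innermost sum is at most $D$. If $\Delta_{b'}^+\ne0$, then the parent $b$ of $b'$ has $Q(b)\ge\tau$. In that case, the inequality $1-q\le\log(1/q)$ bounds the innermost sum by $1+\log(1/\tau)\le L$ as well. By (9), the whole expression is at most $8w^2\min(D,L)$. Substituting into (11) and using $\sqrt8+1\le4$ completes the proof. ∎

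### Proof of Lemma 5

**The pilot.** Consider a probe of length $N$. By Lemma 6, the empirical frequency $\hat p$ of a leaf with probability $p$ satisfies $|\hat p-p|\le\sqrt{2pL/N}+L/N$, except with probability $2T^{-4}$. Treating the cases $p\ge L/N$ and $p<L/N$ separately gives $|\sqrt{\hat p}-\sqrt p|\le2.5\sqrt{L/N}$. Thus a probe removes $\theta^*$ with probability at most $2(n+1)T^{-4}$.

Fix a phase, and suppose that $\theta^*\in\mathcal C$ at step (b). Apply Lemma 2 to the probes of this phase, with reference parameter $\theta^*$ and $\alpha=2\sqrt{A/\lfloor m/A^5\rfloor}\preceq m^{-1/2}$. Just before the $t$-th probe, all members of $\mathcal C$ satisfy the hypothesis of the lemma. Hence $\mathcal C$ has Hellinger diameter $\preceq\alpha$ on $S_t$.

The set $S_t$ maximizes this diameter over $\mathcal A$, and $\mathcal C$ only shrinks afterwards. So the pilot satisfies $H_S(\theta^*,\tilde\theta)\preceq m^{-1/2}$ for all $S\in\mathcal A$. Step 2 of the algorithm gives $H_0\preceq T^{-1/4}$.

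Now let $\beta=\theta^*-\tilde\theta$ and $P_S=P_{\theta^*,S}$. Since $m\ge\sqrt T$, Lemma 3 shows that the errors $\xi_{S,j}=P_S(j)-Q_S(j)-\langle\beta,J_{S,j}\rangle$ satisfy

$$\sum_j|\xi_{S,j}|\preceq m^{-1/2}T^{-1/4}\qquad(S\in\mathcal A).\tag{12}$$

By Condition 1, we also have $P_S(j)\le2Q_S(j)+2H_S(\theta^*,\tilde\theta)^2\le2(Q_S(j)+\tau)$.

**The design.** Let $\Lambda_\pi$ be the matrix in step (c). First-order optimality of $\pi$ gives, for all active $S$,

$$\mathrm{tr}(\Lambda_\pi^{-1}M_S)\le\sum_{S'}\pi_{S'}\,\mathrm{tr}(\Lambda_\pi^{-1}M_{S'})\le d/m.$$

Since $\Lambda-\Lambda_\pi$ is positive semidefinite, $\mathrm{tr}(\Lambda^{-1}M_S)\le d/m$. Step (d) takes at most $m+d^2\le2m$ rounds.

**The regression.** Condition on the history before step (d). We have $\hat\beta-\beta=\Lambda^{-1}(Z+B-A^{-2}\beta)$, where

$$Z=\sum_{t,j}J_{S_t,j}\frac{\mathbf 1\{j_t=j\}-P_{S_t}(j)}{Q_{S_t}(j)+\tau},\qquad B=\sum_{t,j}J_{S_t,j}\frac{\xi_{S_t,j}}{Q_{S_t}(j)+\tau}.$$

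The regularization term satisfies $\|A^{-2}\beta\|_{\Lambda^{-1}}\le\|\beta\|_2/A\le1$. By Cauchy–Schwarz and (12),

$$\|B\|_{\Lambda^{-1}}\le\Big(\sum_{t,j}\xi_{S_t,j}^2/\tau\Big)^{1/2}\preceq T^{-1/8},$$

so this norm is also at most $1$.

Fix $y$ with $\|y\|_\Lambda=1$. Then $\langle y,Z\rangle$ is the centered sum of the independent variables $\langle y,J_{S_t,j_t}\rangle/(Q_{S_t}(j_t)+\tau)$. Their second moments sum to at most $2\sum_ty^\top M_{S_t}y\le2$. Each is bounded in absolute value by $\sqrt{d/(m\tau)}\preceq T^{-1/8}$. With $v=(2D+2)\log5+L$, Lemma 6 and Condition 1 give $|\langle y,Z\rangle|\le3\sqrt v$, except with probability $2e^{-v}$.

Let $E_{jl}$ be the coordinate subspace spanned by the nodes on the paths to $j$ and $l$. It has dimension at most $2D+2$ and contains $x_j-x_l$ *for every assortment*. The $\Lambda$-unit sphere of $\Lambda^{-1}E_{jl}$ has a $1/2$-net of size at most $5^{2D+2}$. The supremum of a linear form over this sphere is at most twice its maximum over the net.

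Take a union bound over the nets of all pairs. Except with probability $2(n+1)^2T^{-4}$,

$$|\langle\hat\beta-\beta,z\rangle|\le(6\sqrt v+2)\|z\|_{\Lambda^{-1}}\le17\sqrt{D+L}\,\|z\|_{\Lambda^{-1}}\qquad\text{for all }z\in\textstyle\bigcup_{j,l}E_{jl}.$$

Lemma 4 with $\delta=\hat\beta-\beta$, together with (12), now gives for all active $S$

$$|\widehat R(S)-R(S)|\le68\sqrt{\frac{d(D+L)\min(D,L)}m}+\frac1{\sqrt m}\le\eta_m,$$

where the last inequality uses $d\le3n$. There are at most $T$ probes and at most $T$ phases, so the total failure probability is at most $1/T$. ∎

### Proof of Theorem 1

We first reduce to the case $\theta^*\in\Theta$. Raise every utility below $-L$ to $-L$. Both before and after this change, (1) shows that each affected product has probability at most $e^{-L}=T^{-4}$.

By regularity, deleting the affected products from an assortment changes its choice law by at most $nT^{-4}$ in total variation. After the deletion, the two models agree. The change therefore moves each choice law by at most $2nT^{-4}$, the law of the entire history by at most $2nT^{-3}$, and the regret by at most $1$.

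Now suppose that $\theta^*\in\Theta$ and that the event of Lemma 5 holds. An optimal assortment is never eliminated, and every assortment that survives the phase with parameter $m$ has revenue within $4\eta_m$ of the optimum.

The phase with parameter $m$ lasts at most $3m$ rounds. Step 2 and the first phase therefore cost $O(\sqrt T)$. Each later phase costs at most

$$3m\cdot4\eta_{m/2}=O\big(\sqrt{nDLm}\big).$$

Such a phase starts only if $m/2\le T$, so the geometric sum of these costs is $O(\sqrt{nDLT})$. The failure event adds at most $1$. ∎

### Proof of Theorem 2

Take $\kappa=2$ in the definition of $A$, and put

$$G=\lfloor n/D\rfloor,\qquad h=D-1,\qquad p=\frac1{100n^2},\qquad \varepsilon=\frac{\sqrt{G/T}}{100\,p}\preceq T^{-1/2}.$$

We write $O_A(y)$ for a quantity whose absolute value is $\preceq y$.

**The instances.** Attach $G$ chains to the root. Chain $k$ consists of internal nodes $b_{k,1},\dots,b_{k,h}$, listed from top to bottom. Node $b_{k,i}$ has a *side product* $(k,i)$ as a child, and $b_{k,h}$ also has an *anchor product* as a child. The remaining $n-GD$ products are children of the root. This hierarchy has depth $D$.

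For $\sigma\in\{-1,1\}^{G\times h}$, let $q_{k,i}=2i+\sigma_{k,i}$, and give $b_{k,i}$ the scale $1-\varepsilon q_{k,i}$. The utilities and revenues are as follows.

| Product | Utility | Revenue |
|---|---|---|
| anchor | $-\log G$ | $1$ |
| side product $(k,i)$ | $-\log G+(1-\varepsilon q_{k,i})\log p$ | $\frac12+\varepsilon i$ |
| remaining product | $-\log G+\log p$ | $\frac12$ |

The numbers $q_{k,i}$ are nondecreasing in $i$ and lie in $[1,3h]$. So Assumptions 2 and 3 hold, and the revenues lie in $[0,1]$ and do not depend on $\sigma$. The parameter has the form $\tilde\theta+\varepsilon\beta^\sigma$, where $\tilde\theta$ is the MNL model obtained at $\varepsilon=0$. Let $P^\sigma$ and $Q$ denote the corresponding choice laws.

**First-order expansion.** Fix $S$ and put $\varphi_j=\langle\beta^\sigma,x_j\rangle=O_A(1)$. By Lemma 1, $g_j-\varepsilon\varphi_j$ is the same for all leaves.

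The identity $e^{g_a/\mu_a}=\sum_cQ(c\mid a)e^{g_c/\mu_a}$ places each $g_a$ between the smallest and the largest leaf value. Since $g_o=0$, every $g_b$ is $O_A(\varepsilon)$. Also $1/\mu_a=1+O_A(\varepsilon)$, so

$$\log\frac{P^\sigma(j)}{Q(j)}=\sum_{(a,c)\in\mathrm{path}(j)}\frac{g_c-g_a}{\mu_a}=g_j+O_A(\varepsilon^2).$$

Both laws sum to one. With $\bar\varphi=\sum_jQ(j)\varphi_j$, it follows that

$$P^\sigma(j)=Q(j)\big(1+\varepsilon(\varphi_j-\bar\varphi)+O_A(\varepsilon^2)\big).\tag{13}$$

Call $S$ *complete* if it contains all anchors. For a complete $S$, let $N_{k,i}$ count the offered side products $(k,i')$ with $i'\ge i$. For each offered side product $(k,i)$, put

$$\ell_{k,i}=\log\frac{1+N_{k,i}p}{1+(N_{k,i}-1)p}\in[p(1-hp),\,p].$$

The definition of $x_j$ gives

$$\varphi_{\text{anchor }k}=-\sum_{i}q_{k,i}\ell_{k,i},\qquad \varphi_{(k,i)}=-q_{k,i}\log(1+N_{k,i}p)-\sum_{i'<i}q_{k,i'}\ell_{k,i'},\tag{14}$$

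where the sums run over offered side products. All other leaves have $\varphi_j=0$.

**Regret of one round.** Let $S$ be complete, and let $W=1/Q(0)\in[2,2+np]$. At $\varepsilon=0$, the revenue of $S$ is exactly $1/2$. Substituting (13) and (14) into $R(S)-\frac12=\sum_jP^\sigma(j)(r_j-\frac12)$ gives

$$R(S)-\frac12=\frac{\varepsilon}{2GW}\sum_{(k,i)\in S}\big(2ip-q_{k,i}\ell_{k,i}\big)+O_A(\varepsilon^2).$$

Each summand is within $3h^2p^2\le0.03p$ of $-\sigma_{k,i}p$, and $0.995\le2/W\le1$. Absorbing the remainder by Condition 1, we obtain

$$\Big|R(S)-\frac12+\frac{\varepsilon p}{4G}\sum_{(k,i)\in S}\sigma_{k,i}\Big|\le\frac{\varepsilon p}{4G}\cdot0.05\,Gh.$$

Let $S^\sigma$ consist of the anchors and the side products with $\sigma_{k,i}=-1$. Let $\mathrm{err}(S)$ count the side products on which $S$ and $S^\sigma$ differ. Comparing $S$ with $S^\sigma$ gives

$$\max_{S'}R(S')-R(S)\ge\frac{\varepsilon p}{4G}\big(\mathrm{err}(S)-0.1\,Gh\big).\tag{15}$$

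An incomplete set has revenue at most $\frac12-\frac1{6G}$ at $\varepsilon=0$, and hence at most $\frac12-\frac1{7G}$ by (13). The anchors alone earn exactly $1/2$. So an incomplete set has regret at least $1/(7G)$, and (15) holds for it as well.

**Information.** Let $\sigma$ and $\sigma'$ differ only at $(k,i)$, and let $S$ be complete. By (14), $\varphi$ changes by at most $2hp$ at the side product $(k,i)$, whose $Q$-probability is at most $p/G$. It changes by at most $2p$ on the rest of chain $k$, whose $Q$-probability is at most $1/G$. It does not change elsewhere.

The variance of the change under $Q$ is thus at most $(4p^2+4h^2p^3)/G\le5p^2/G$. Bounding KL by the chi-squared divergence and using (13), we get

$$\mathrm{KL}(P^\sigma\|P^{\sigma'})\le6\varepsilon^2p^2/G=6\cdot10^{-4}/T.$$

For an incomplete set, (13) gives $\mathrm{KL}(P^\sigma\|P^{\sigma'})\preceq\varepsilon^2\preceq1/T$.

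Fix a policy. We may assume that its regret is at most $\sqrt{nDT}$ for every $\sigma$, since otherwise we are done. Its expected number of incomplete rounds is then at most $7G\sqrt{nDT}\preceq\sqrt T$. By Lemma 7 and Condition 1, the laws of the history under $\sigma$ and $\sigma'$ have KL divergence at most $0.002$. Their total variation distance is therefore at most $0.04$.

**Averaging.** Draw $\sigma$ uniformly. In each round, each side product is handled differently from $S^\sigma$ with probability at least $(1-0.04)/2=0.48$. By (15), the average regret is at least

$$T\cdot\frac{\varepsilon p}{4G}\cdot0.38\,Gh=\frac{0.38}{400}\,h\sqrt{GT}\ge10^{-4}\sqrt{nDT},$$

where the last inequality uses $h\ge D/2$ and $G\ge n/(2D)$. Some $\sigma$ attains at least this average. ∎

### Results Used from Other Works

**Lemma 6** (Bernstein's inequality; see Vershynin 2018). *Let $X_1,\dots,X_N$ be independent and centered, with $|X_i|\le b$ and total variance at most $V$. For every $v>0$, we have $|\sum_iX_i|\le\sqrt{2Vv}+bv$ with probability at least $1-2e^{-v}$.*

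**Lemma 7** (Divergence decomposition and Pinsker's inequality; see Lattimore and Szepesvári 2020). *For any policy, the KL divergence between the laws of the history under $\theta$ and $\theta'$ equals $\mathbb E_\theta\sum_t\mathrm{KL}(P_{\theta,S_t}\|P_{\theta',S_t})$. Their total variation distance is at most the square root of half this divergence.*

**Lemma 8** (Chen and Wang 2018; used only in the discussion in Section 4). *In the MNL model with cardinality limit $1\le K\le n/4$, every policy has regret $\Omega(\min\{\sqrt{nT},T\})$ on some instance with unit revenues and weights at most $2$.*
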